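# On the Critical Discount Factor for Fictitious Play with Unequal Belief Rates in Zero-sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-timescale fictitious play is known to converge in two-player zero-sum stochastic games when the discount factor satisfies $\gamma<d_\alpha d_\beta$. Here $d_\alpha$ and $d_\beta$ are the limiting ratios of the players' step sizes for beliefs and for $Q$-functions. We show that the true dependence on $d_\alpha$ is logarithmic and is governed by the harmonic number $H_{1/d_\alpha}$. For $d_\alpha<1$ and $d_\beta=1$, convergence is guaranteed if and only if $\gamma\le 1/H_{1/d_\alpha}$. If no relation is imposed on the $Q$-function step sizes, the exact condition is $\gamma\le 1/(1+H_{1/d_\alpha})$. The proofs rest on a sharp inequality for best-response dynamics with unequal speeds, whose extremal case is a war of attrition.

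## 1. Introduction

Agents who learn independently in a competitive environment have no reason to choose the same learning rates. It is therefore natural to ask how much disagreement between these rates a convergence guarantee can tolerate. We study this question in the zero-sum stochastic games of Shapley (1953).

Leslie et al. (2020) proved convergence of two-timescale best-response dynamics in which the players share an estimate of the continuation payoff. Sayin et al. (2022) introduced a version of fictitious play in which each player keeps her own $Q$-function, and proved convergence under common step sizes. Baudin and Laraki (2022) analyzed related procedures.

The closest work is that of Sayin and Cetiner (2022). They let the step sizes depend on the player, with limiting ratios $d_\alpha,d_\beta\in(0,1]$, and proved convergence for $\gamma<d_\alpha d_\beta$. Arslantas et al. (2023) obtained the condition $\gamma<d_\alpha/2$ without comparing the slow step sizes. Their result concerns a family of related recursions, including payoff-based ones that we do not treat. Both conditions are linear in $d_\alpha$, and both come from a Lyapunov function that weights the players by their speeds.

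In this paper, we determine the dependence on $d_\alpha$ for the dynamics of Sayin and Cetiner. We prove convergence whenever
$$\gamma\,(H_{1/d_\alpha}+\tau)<1,$$
where $\tau\in[0,1]$ measures the mismatch of the slow step sizes. In particular, $\gamma\big(1+\ln\frac1{d_\alpha d_\beta}\big)<1$ suffices. We also construct non-convergent examples showing that the harmonic number cannot be replaced by anything smaller. The new ingredient is a comparison of each player's realized payoffs with the payoffs of the actions she takes at *other* times along the trajectory.

Section 2 recalls the dynamics and Section 3 states the results. Sections 4 and 5 prove them, Section 6 gives numerical values, and Section 7 concludes. The technical lemmas are proved in Appendices A–D.

## 2. Independent Learning in Zero-sum Stochastic Games

Consider a game $\langle S,A,r^1,r^2,p,\gamma\rangle$ with finite state set $S$, finite set of action profiles $A=A^1\times A^2$, stage payoffs $r^1=-r^2$, transition kernel $p$, and discount factor $\gamma\in[0,1)$. We write $\mathrm{val}^i$ for player $i$'s maximin value of a matrix, and $\|\cdot\|$ for the maximum norm.

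By Shapley (1953), the equations
$$Q^i_*(s,a)=r^i(s,a)+\gamma\sum_{s'}p(s'|s,a)\,v^i_*(s'),\qquad v^i_*(s)=\mathrm{val}^i(Q^i_*(s))$$
have a unique solution, which satisfies $Q^1_*+Q^2_*=0$ and $v^1_*+v^2_*=0$. A stationary profile $\pi$ is an equilibrium from every initial state exactly when $\pi(s)$ is a saddle point of $Q^1_*(s)$ for every $s$. Let $\Pi_*$ be the set of these profiles.

At stage $k$, player $i$ holds a belief $\pi^{-i}_k$ about her opponent and an estimate $Q^i_k$, both initialized arbitrarily. Her value estimate is
$$v^i_k(s)=\max_{a^i\in A^i}\mathbb E_{a^{-i}\sim\pi^{-i}_k(s)}\{Q^i_k(s,a)\}.$$
At the current state $s=s_k$, she plays any maximizer $a^i_k$. If $s$ has been visited $c$ times before, she then sets
$$
\begin{aligned}
\pi^{-i}_{k+1}(s)&=\pi^{-i}_k(s)+\alpha^i_c\big(a^{-i}_k-\pi^{-i}_k(s)\big),\\
Q^i_{k+1}(s,a)&=Q^i_k(s,a)+\beta^i_c\Big(r^i(s,a)+\gamma\sum_{s'}p(s'|s,a)v^i_k(s')-Q^i_k(s,a)\Big)
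\end{aligned}\tag{1}
$$
for all $a\in A$, where $\alpha^i_c,\beta^i_c\in(0,1)$. Nothing changes at the other states. By induction,
$$\|Q^i_k\|\le\max\{\|Q^i_0\|,\ \|r^i\|/(1-\gamma)\}.\tag{2}$$

We say that the dynamics *converge* if $Q^i_k\to Q^i_*$ for $i=1,2$ and $\operatorname{dist}(\pi_k,\Pi_*)\to0$. This is the sense in which the proof of Sayin and Cetiner gives convergence. When equilibria are not unique, even classical fictitious play need not approach a single point (Moon, 2026).

## 3. Convergence Results

**Assumption 1 (Visits).** Almost surely, the play returns to each state infinitely many times.

**Assumption 2 (Step Sizes).**

- (a) For $i=1,2$, we have $\alpha^i_c\to0$, $\beta^i_c/\alpha^i_c\to0$ and $\sum_c\beta^i_c=\infty$.
- (b) After relabeling the players if necessary, $\alpha^1_c/\alpha^2_c\to d_\alpha\in(0,1]$.

These are the assumptions of Sayin and Cetiner, except that $\beta^1_c/\beta^2_c$ need not converge or stay bounded. Throughout, we put
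$$N:=1/d_\alpha,\qquad H_N:=\int_0^1\frac{1-u^N}{1-u}\,du.$$
For integer $N$, this is $1+\frac12+\dots+\frac1N$. Bounding the integrand by $\min\{N,1/(1-u)\}$ gives $H_N\le1+\ln N$.

To compare the slow step sizes, define
$$\omega^i_{l,c}:=\beta^i_l\prod_{m=l+1}^c(1-\beta^i_m),\qquad \tau:=\limsup_{c\to\infty}\sum_{l=0}^c(\omega^1_{l,c}-\omega^2_{l,c})_+.$$
The weights $\omega^i_{l,c}$ have total mass $1-\prod_{m\le c}(1-\beta^i_m)$, which tends to $1$. Hence $\tau\in[0,1]$. The following lemma is proved in Appendix A.

**Lemma 1.** Under Assumption 2, if $\beta^j_c/\beta^{-j}_c\to d_\beta\in(0,1]$ for some player $j$, then
$$\tau=\max_{u\ge0}\,(e^{-d_\beta u}-e^{-u})\le1-d_\beta.$$

**Theorem 1 (Convergence Result).** Under Assumptions 1 and 2, the dynamics (1) converge almost surely if
$$\gamma\,(H_N+\tau)<1.\tag{3}$$
If $d_\alpha<1$, equality may be allowed in (3).

When $d_\beta$ exists, we have
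$$H_N+\tau\le1+\ln\frac1{d_\alpha d_\beta}\le\frac1{d_\alpha d_\beta},$$
and the second inequality is strict unless $d_\alpha=d_\beta=1$. So Theorem 1 contains the theorem of Sayin and Cetiner and enlarges its range in every heterogeneous case.

**Theorem 2 (Non-convergence Result).** Let $d_\alpha,\gamma\in(0,1)$ satisfy $\gamma(H_N+1)>1$, and fix a deterministic tie-breaking rule. There are a zero-sum game with deterministic transitions, initial conditions, and nonincreasing step sizes with $\alpha^1_c=d_\alpha\alpha^2_c$ such that Assumptions 1 and 2 hold, but
$$\|Q^1_k+Q^2_k\|\ge\tfrac12\ \text{ for all }k,\qquad \limsup_{k\to\infty}\operatorname{dist}(\pi_k,\Pi_*)>0.$$
If $\gamma H_N>1$, then $\beta^1_c/\beta^2_c$ can also be taken equal to any prescribed positive constant.

Say that convergence is *guaranteed* for a class of step sizes if it holds almost surely for every game, initialization, tie-breaking rule and member of the class that together satisfy Assumptions 1 and 2. The two theorems give the following.

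**Corollary 1 (Critical Discount Factor).** Fix $d_\alpha\in(0,1)$.

- (a) For $d_\beta=1$, convergence is guaranteed if and only if $\gamma\le1/H_{1/d_\alpha}$.
- (b) With no relation between $\beta^1$ and $\beta^2$, it is guaranteed if and only if $\gamma\le1/(1+H_{1/d_\alpha})$.
- (c) For any fixed $d_\beta$, it is guaranteed if $\gamma\le1/(H_{1/d_\alpha}+\tau)$, and it is not guaranteed if $\gamma>1/H_{1/d_\alpha}$.

As $d_\alpha\to0$, the critical discount factor is thus asymptotic to $1/\ln(1/d_\alpha)$, uniformly in $d_\beta$.

## 4. Proof of the Convergence Result – Theorem 1

Fix a state, and let $x$ and $y$ be the beliefs there about players 1 and 2. Define the *clock* of this state as the sum of the steps $\alpha^2_c$ used there so far. On this clock, the beliefs approximately follow
$$\dot x=\mu_t-x,\qquad N\dot y=\nu_t-y,\tag{4}$$
for a fixed pair of matrices $(Q^1,Q^2)$. Here $\mu_t$ and $\nu_t$ are mixed best responses to $y(t)$ and $x(t)$. A solution is an absolutely continuous path satisfying (4) almost everywhere. It is *complete* if it is defined on all of $\mathbb R$.

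The next lemma is a standard part of the approximation theory of Benaïm et al. (2005). A direct proof is in Appendix B.

**Lemma 2.**

- (a) Suppose that Assumption 2 holds and $s$ is visited infinitely often. For each limit point $(x,y,Q^1,Q^2)$ of $(\pi^1_k(s),\pi^2_k(s),Q^1_k(s),Q^2_k(s))$, some complete solution of (4) passes through $(x,y)$ at time $0$.
- (b) Suppose that (4) has a unique solution on $[0,T]$ from each point of a compact set $K$. For each $\rho>0$, there is $\delta>0$ with the following property. Beliefs that start in $K$ stay within $\rho$ of the solution with the same starting point, as long as the clock is at most $T$, the steps satisfy $\alpha^1_c=d_\alpha\alpha^2_c$ and $\alpha^2_c\le\delta$, and the estimates stay within $\delta$ of $(Q^1,Q^2)$.

Write $V^1(y)=\max_m(Q^1y)_m$ and $V^2(x)=\max_n(x^TQ^2)_n$. The central estimate is the following. Its proof is in Appendix C.

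**Lemma 3 (Harmonic Bound).** Suppose that $0\le Q^1+Q^2\le g$ entrywise. Every complete solution of (4) satisfies
$$V^1(y(0))+V^2(x(0))\le H_N\,g,$$
with strict inequality if $N>1$ and $g>0$. If in addition $V^2\ge0$ everywhere, then $V^1(y(0))\le g$.

Fix a sample path on which every state is visited infinitely often. Put $\tilde Q^i_k=Q^i_k-Q^i_*$ and $\tilde v^i_k=v^i_k-v^i_*$. These are bounded by (2). If $k_0<k_1<\cdots$ are the stages at which $s$ is visited, then (1) gives
$$\tilde Q^i_{k_c+1}(s,a)=\gamma\sum_{l=0}^c\omega^i_{l,c}\sum_{s'}p(s'|s,a)\,\tilde v^i_{k_l}(s')+o(1)\tag{5}$$
as $c\to\infty$. Each fixed $l$ contributes $o(1)$, because $\sum_c\beta^i_c=\infty$.

We first recover the one-sided bound of Sayin and Cetiner. Let $m^i=\liminf_k\min_s\tilde v^i_k(s)$. By (5), $\liminf_k\tilde Q^i_k(s,a)\ge\gamma m^i$ for all $(s,a)$. We also have
$$\tilde v^i_k(s)\ge\mathrm{val}^i(Q^i_k(s))-\mathrm{val}^i(Q^i_*(s))\ge\min_a\tilde Q^i_k(s,a).$$
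Hence $m^i\ge\gamma m^i$, so $m^i\ge0$. This shows that
$$\liminf_k\tilde v^i_k(s)\ge0,\qquad\liminf_k\tilde Q^i_k(s,a)\ge0.\tag{6}$$

Next define the nonnegative numbers
$$g:=\limsup_k\max_{s,a}\,(\tilde Q^1_k+\tilde Q^2_k)(s,a),\qquad h:=\limsup_k\max_s\,(\tilde v^1_k+\tilde v^2_k)(s).$$
Take any limit point at a state $s$, and subtract the constant $v^i_*(s)$ from its matrix $Q^i$. This changes neither the best responses nor the sum of the matrices. By (6), the shifted matrices satisfy all the hypotheses of Lemma 3. Lemmas 2(a) and 3 now give
$$h\le H_N\,g,\qquad\limsup_k\tilde v^1_k(s)\le g.\tag{7}$$
By compactness, $h$ is attained at a limit point. So the first inequality is strict if $N>1$ and $g>0$.

Let $\epsilon>0$. By (6) and (7), at all sufficiently late stages and all states,
$$
\begin{aligned}
\omega^1\tilde v^1+\omega^2\tilde v^2&=\omega^2(\tilde v^1+\tilde v^2)+(\omega^1-\omega^2)\tilde v^1\\
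&\le\omega^2(h+\epsilon)+(\omega^1-\omega^2)_+\,g+\epsilon(\omega^1+\omega^2)
\end{aligned}
$$
for any $\omega^1,\omega^2\ge0$. Add (5) over the two players, apply this inequality, and let $\epsilon\to0$. We obtain
$$g\le\gamma(h+\tau g)\le\gamma(H_N+\tau)\,g.$$
Under (3), this forces $g=0$. The same is true when (3) holds with equality and $N>1$, since $g>0$ would make the last inequality strict.

Together with (6), $g=0$ gives $\tilde Q^i_k\to0$. By (7), $h=0$, so $\tilde v^i_k\to0$ as well. At any limit point $\pi$ of the beliefs, player $i$'s best payoff against $\pi^{-i}(s)$ in $Q^i_*(s)$ therefore equals $v^i_*(s)$. Hence $\pi\in\Pi_*$. ∎

## 5. Proof of the Non-convergence Result – Theorem 2

We need a matrix game in which the dynamics (4) come close to the harmonic bound again and again. Let
$$\mathcal C:=\{(0,1),\ (1,0),\ (0,H_N)\}.$$
The following lemma is proved in Appendix D.

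**Lemma 4 (Recurrent War of Attrition).** Let $N>1$ and $\zeta>0$. There are matrices $G^1,G^2$ whose sum $\chi$ has entries in $\{0,1\}$, a nonempty compact set $K$ of belief pairs, and constants $T,\rho>0$ with the following properties. From each point of $K$, (4) with payoffs $(G^1,G^2)$ has a unique solution on $[0,\infty)$. For this solution, there is a time $t_*\le T$ such that:

- (a) all belief pairs within $\rho$ of $(x(t_*),y(t_*))$ belong to $K$;
- (b) for each $\kappa\in\mathcal C$, the pair $(V^1,V^2)$ is within $\zeta$ of $\kappa$ at some time $t_\kappa\in[0,t_*-1]$;
- (c) at some time in $[0,t_*-1]$, the best responses form a pair with $\chi=0$, and each beats all its alternatives by at least $\rho$.

Moreover, for all $\lambda\in\mathbb R$ and $(x,y)\in K$, the duality gap of $G^1-\lambda\chi$ satisfies
$$\mathrm{gap}_\lambda(x,y):=\max_m\big((G^1-\lambda\chi)y\big)_m-\min_n\big(x^T(G^1-\lambda\chi)\big)_n\ge|\lambda|/2-\zeta.\tag{8}$$

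We will choose the slow step sizes so that the estimates stay near $(G^1,G^2)$ forever.

**Targets.** We treat the two assertions of the theorem together.

- *Case I: $\gamma(H_N+1)>1$ and no ratio is prescribed.* Put $\mathcal T=\{0,1\}\times\{0,H_N\}$ and $b^1=b^2=1$.
- *Case II: $\gamma H_N>1$ and a ratio is prescribed.* Put $\mathcal T=\mathcal C$, and choose $b^1,b^2\in(0,1]$ with that ratio.

In either case, the interior of $\operatorname{conv}\mathcal T$ contains a point $\hat w$ with $\gamma(\hat w^1+\hat w^2)=1$. Choose $\zeta<(H_N-1)/6$ so small that the closed ball of radius $3\zeta$ about $\hat w$ lies in $\operatorname{conv}\mathcal T$. Apply Lemma 4 with this $\zeta$.

A *round* starts with beliefs in $K$ and the clock reset to zero. It ends when the clock first reaches or passes the time $t_*$ of its starting point. Solutions of (4) are uniformly Lipschitz. So Lemma 2(b), on $[0,T+1]$, provides $\ell\in(0,1)$ and $0<\delta\le\min\{\zeta,\ell/2,1/4\}$ with the following property. If $\alpha^1_c=d_\alpha\alpha^2_c$, $\alpha^2_c\le\delta$, and the estimates stay within $\delta$ of $(G^1,G^2)$ during a round, then:

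- (R1) the round ends with beliefs in $K$;
- (R2) a pair with $\chi=0$ is played during the round;
- (R3) at visits whose clock lies in the *window* $[t_\kappa,t_\kappa+\ell)$, the pair $(V^1,V^2)$ is within $2\zeta$ of $\kappa$, and the value estimates are within $3\zeta$ of $\kappa$.

The steps $\alpha^2_c$ taken in any window sum to a number in $[\ell/2,2]$.

**The game.** The states are $\bar s,o_1,\dots,o_L$, and play starts at $\bar s$. At $\bar s$, the payoffs are
$$r^i(\bar s,\cdot)=G^i-\gamma\hat w^i\chi.$$
They sum to zero by the choice of $\hat w$. From $\bar s$, the next state is $\bar s$ if $\chi(a)=1$ and $o_1$ otherwise. The other states pay zero and form the chain $o_1\to\dots\to o_L\to\bar s$, whatever the actions.

Start with beliefs at $\bar s$ in $K$, with $Q^i_0(\bar s)=G^i$, and with $Q^i_0(o_j)=0$. By (2), all estimates are bounded by a constant $B$ independent of $L$ and of the step sizes. Working backward along the chain gives $|v^i_k(o_1)|\le\gamma^LB$. Choose $L$ with $\gamma^LB\le\delta$. By (1),
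$$Q^i_k(\bar s)=G^i+\gamma(w^i-\hat w^i)\chi+\gamma\xi^i(1-\chi),\qquad|\xi^i|\le\delta.\tag{9}$$
Here the scalar $w^i$ starts at $\hat w^i$ and changes by $\beta^i_c(v^i_k(\bar s)-w^i)$ at each visit to $\bar s$. The scalar $\xi^i$ starts at $0$ and averages $v^i_k(o_1)$ in the same way.

**The step sizes.** The play is deterministic, so choosing step sizes along it defines fixed sequences. The states $o_j$ use only terms that $\bar s$ has already used.

Number the rounds at $\bar s$ by $R=R_0,R_0+1,\dots$, with $R_0\ge2$. At the start of a round, let $f=w-\hat w$, and choose $\psi\in\mathcal T$ minimizing $\langle f,\psi\rangle$. Assign to player $i$ the window of a point $\kappa\in\mathcal C$ with $\kappa^i=\psi^i$. In Case II, assign the window of $\psi$ itself to both players. Set $\alpha^1_c=d_\alpha\alpha^2_c$ and
$$\beta^i_c=\begin{cases}b^i\alpha^2_c/R&\text{in player $i$'s window},\\ b^i\alpha^2_c/R^2&\text{otherwise.}\end{cases}$$
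Start $\alpha^2_c$ at $\delta$. Keep it constant, except that it is divided by $R$ at the first visit in each assigned window. Then all four sequences are nonincreasing, and each round consists of finitely many visits.

**The estimates stay near $(G^1,G^2)$.** Let $W=\sum_i(w^i-\hat w^i)^2/b^i$, which is initially zero. The constants below do not depend on $R$ or $R_0$.

Suppose that round $R$ starts with beliefs in $K$ and $W\le\delta^2/4$. During the round, $w$ moves by $O(1/R)$. For large $R_0$, it follows that $\|w-\hat w\|\le\delta$ throughout. By (9), properties (R1)–(R3) then hold. Over the round, $w^i$ changes by
$$\frac{b^i\ell^i}{R}\,(\bar\psi^i-\hat w^i-f^i)+O(R^{-2}).$$
Here $\ell^i$ is the sum of the steps $\alpha^2_c$ in player $i$'s window, and $\bar\psi^i$ is the corresponding weighted average of her value estimates. By (R3), $\|\bar\psi-\psi\|\le3\zeta$.

In Case I, the choice of $\psi$ gives $f^i(\bar\psi^i-\hat w^i)\le0$ for each $i$. In Case II, we have $\ell^1=\ell^2$ and $\langle f,\psi-\hat w\rangle\le-3\zeta(|f^1|+|f^2|)$. In both cases,
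$$\sum_i\ell^if^i(\bar\psi^i-\hat w^i)\le0.$$
So $W$ increases over the round by at most $CR^{-2}$, for a constant $C$. Take $R_0$ so large that $C\sum_{R\ge R_0}R^{-2}\le\delta^2/4$. By induction, the estimates stay within $\delta$ of $(G^1,G^2)$, and (R1)–(R3) hold in every round.

**Verification.** Property (R2) gives Assumption 1. Assumption 2 holds because $\alpha^2_c\to0$, $\beta^i_c/\alpha^2_c\le1/R$, and round $R$ contributes at least $b^i\ell/(2R)$ to $\sum_c\beta^i_c$. The matrix $\chi$ of Appendix D is nonzero, so $\|Q^1_k+Q^2_k\|\ge1-2\delta\ge1/2$.

It remains to consider the beliefs. The true matrix $Q^1_*(\bar s)$ equals $G^1-\lambda\chi$ plus a constant, for some $\lambda\in\mathbb R$. Since $-(G^1-\lambda\chi)=G^2-(1-\lambda)\chi$, we have
$$\mathrm{gap}_\lambda\ge V^1+V^2-\lambda_+-(1-\lambda)_+\ge V^1+V^2-1-|\lambda|.$$
By (R3), the gap is at least $H_N-1-4\zeta-|\lambda|$ at some visit in each round. By (8), it is at least $|\lambda|/2-\zeta$ at the start of each round. One of these two numbers is at least $(H_N-1-6\zeta)/3>0$. So the beliefs do not approach $\Pi_*$. ∎

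## 6. Numerical Example

The table compares the earlier sufficient conditions with the exact thresholds of Corollary 1, which are rounded to three decimals.

| $d_\alpha$ | Earlier bound, $d_\beta=1$ | Exact threshold $1/H_N$ | Earlier bound $d_\alpha/2$, unrelated $\beta^i$ | Exact threshold $1/(1+H_N)$ |
|---|---|---|---|---|
| $1/2$ | 0.5 | 0.667 | 0.25 | 0.400 |
| $1/10$ | 0.1 | 0.341 | 0.05 | 0.255 |
| $1/100$ | 0.01 | 0.193 | 0.005 | 0.162 |
| $1/1000$ | 0.001 | 0.134 | 0.0005 | 0.118 |

Sayin and Cetiner simulate the case $d_\alpha=0.9$, $d_\beta=0.95$. There, Theorem 1 raises the bound on $\gamma$ from $0.855$ to about $0.919$.

## 7. Conclusion

Unequal belief rates can amplify the stage games' deviation from zero-sum by a factor of up to $H_{1/d_\alpha}$, and no more. This determines the critical discount factor when the slow step sizes agree asymptotically and when they are unrelated.

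Two questions remain. For a fixed $d_\beta\in(0,1)$, we locate the reciprocal of the threshold only within $[H_N,H_N+\tau]$. Also, our counterexample uses monotone step sizes tailored to the game, so particular schedules, such as power laws, may allow larger discount factors.

## Appendix A. Proof of Lemma 1

Both families of weights have total mass tending to one. So $\tau$ is unchanged if the players are exchanged, and we may take $j=1$.

Put $u_l=\sum_{m=l+1}^c\beta^2_m$ and fix $U>0$. As $c\to\infty$, the indices $l$ with $u_l\le U$ tend to infinity. Uniformly over them,
$$\omega^1_{l,c}=(1+o(1))\,d_\beta e^{-d_\beta u_l}\beta^2_l,\qquad\omega^2_{l,c}=(1+o(1))\,e^{-u_l}\beta^2_l.$$
The remaining indices carry $\omega^1$-mass $e^{-d_\beta U}+o(1)$. Taking limits of Riemann sums, and then letting $U\to\infty$, gives
$$\tau=\int_0^\infty(d_\beta e^{-d_\beta u}-e^{-u})_+\,du=\max_{u\ge0}\,(e^{-d_\beta u}-e^{-u}).$$
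This equals $0$ for $d_\beta=1$ and $(1-d_\beta)\,d_\beta^{d_\beta/(1-d_\beta)}$ otherwise. ∎

## Appendix B. Proof of Lemma 2

Consider a sequence of discrete belief paths, interpolated linearly in the clock. Suppose that, uniformly on a compact interval, their steps tend to $0$, their step ratios tend to $d_\alpha$, and their estimates tend to $(Q^1,Q^2)$.

The paths are uniformly Lipschitz. Along a subsequence, they converge uniformly, and their piecewise constant actions converge weak-* to some $(\mu_t,\nu_t)$. The integral form of (4) passes to the limit. If an action is not a best response to the limit path at time $t$, then the late paths do not play it in a fixed neighborhood of $t$. It therefore has zero weight almost everywhere in that neighborhood. So the limit solves (4). The same argument applies to a sequence of exact solutions.

For (a), place time $0$ at visits along which the iterates approach the limit point. On bounded clock intervals, the variation of the estimates tends to zero, since $\beta^i_c/\alpha^2_c\to0$. The available past becomes arbitrarily long, since $\sum_c\alpha^2_c=\infty$. A diagonal subsequence gives a complete solution.

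For (b), suppose that there are counterexamples with $\delta\to0$. If necessary, extend each to $[0,T]$ using exact best responses and steps $\delta$. Pass to a subsequence along which the starting points converge in $K$. By uniqueness, both the discrete paths and the corresponding exact solutions converge to the solution from the limiting point. This is a contradiction. ∎

## Appendix C. Proof of Lemma 3

Let $z^i(t)=\mu_t^TQ^i\nu_t$, and write $V^i(t)$ for the value of $V^i$ along the solution. We start from the envelope identities for continuous-time fictitious play (see Harris, 1998). For almost every $t$, the Lipschitz function $t'\mapsto V^1(t')-\mu_t^TQ^1y(t')$ is nonnegative, vanishes at $t$, and is differentiable there. Its derivative at $t$ is therefore zero. The same holds for player 2, so
$$N\dot V^1=z^1-V^1,\qquad\dot V^2=z^2-V^2.\tag{10}$$

The last claim of the lemma follows from the weighting used by Sayin and Cetiner. If $V^2\ge0$, then $E=NV^1+V^2$ satisfies $\dot E\le g-E/N$. Since $E$ is bounded on $\mathbb R$, we get $E\le Ng$, and hence $V^1\le g$.

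For the main claim, put $X(t)=e^t$ and $Y(t)=e^{t/N}$. Integrating (4) and (10) gives
$$
\begin{aligned}
X(t)x(t)&=\int_{-\infty}^t\mu\,dX,& X(t)V^2(t)&=\int_{-\infty}^tz^2\,dX,\\
Y(t)y(t)&=\int_{-\infty}^t\nu\,dY,& Y(t)V^1(t)&=\int_{-\infty}^tz^1\,dY.
\end{aligned}
$$
From now on, integrals without limits are over $(-\infty,0]$. Since $z^1\le g-z^2$,
$$V^1(0)+V^2(0)\le g+\int z^2\,dX-\int z^2\,dY.\tag{11}$$
This proves the lemma for $N=1$, so assume $N>1$.

**Comparing different times.** For almost every $\sigma\le0$, the action $\mu_\sigma$ is optimal at time $\sigma$. It is also available at time $0$. Hence
$$\int_\sigma^0z^1\,dY=V^1(0)-Y(\sigma)V^1(\sigma)\ge\mu_\sigma^TQ^1\big(y(0)-Y(\sigma)y(\sigma)\big)=\int_\sigma^0\mu_\sigma^TQ^1\nu_t\,dY(t).\tag{12}$$
For player 2, the action $\nu_t$ is available at any time $t'$. Hence
$$\int_{-\infty}^{t'}z^2\,dX=X(t')V^2(t')\ge\int_{-\infty}^{t'}\mu_\sigma^TQ^2\nu_t\,dX(\sigma).\tag{13}$$

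Fix $\theta\le0$. Integrate (12) against $dX(\sigma)$ over $\sigma\le\theta$. Integrate (13), with $t'=\min\{t,\theta\}$, against $dY(t)$ over $t\le0$. Both results are integrals over the same region $D=\{(\sigma,t):t\le0,\ \sigma\le\min\{t,\theta\}\}$. Adding them gives
$$\iint_D\big(z^1(t)+z^2(\sigma)\big)\,dX(\sigma)\,dY(t)\ge\iint_D\mu_\sigma^T(Q^1+Q^2)\nu_t\,dX(\sigma)\,dY(t)\ge0.$$
Define
$$\varphi(\sigma):=\int_\sigma^0\big(g-z^2(t)+z^2(\sigma)\big)\,dY(t),\qquad\Phi(\theta):=\int_{-\infty}^\theta\varphi\,dX.$$
Using $z^1\le g-z^2$ again, we have shown that $\Phi(\theta)\ge0$ for all $\theta\le0$.

**Averaging over $\theta$.** Since $X=Y^N$, the function
$$J:=\frac{1-X}{1-Y}=N\int_0^1(1-u+uY)^{N-1}\,du$$
increases from $1$ to $N$, and $\int J\,dY=H_N$. Its derivative with respect to $X$ is
$$\frac{dJ}{dX}=(N-1)\int_0^1\frac{u}{1-u+uY}\Big(\frac{1-u}{Y}+u\Big)^{N-1}du.$$
This is positive, continuous and strictly decreasing in time. Its value at time $\sigma$ can thus be written as $\Lambda([\sigma,0])$, for a positive measure $\Lambda$ with full support on $(-\infty,0]$. Since $\varphi$ is bounded and $dJ$ has finite mass, Fubini's theorem gives
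$$\int\varphi\,dJ=\int\Phi\,d\Lambda\ge0.\tag{14}$$

On the other hand, $(1-Y)\,dJ=J\,dY-dX$. Therefore
$$
\begin{aligned}
\int\varphi\,dJ&=\int(g+z^2)(1-Y)\,dJ-\int z^2(J-1)\,dY\\
&=g(H_N-1)-\int z^2\,dX+\int z^2\,dY.
\end{aligned}
$$
Combining this with (11) and (14) yields
$$V^1(0)+V^2(0)\le H_N\,g-\int\Phi\,d\Lambda\le H_N\,g.$$

Finally, let $g>0$. Equality would force the continuous function $\Phi$ to vanish identically, so $\varphi=0$ almost everywhere. But $\varphi(\sigma)>0$ whenever $\sigma<0$ and $z^2(\sigma)>\operatorname{ess\,sup}_{t\le0}z^2(t)-g$. These times form a set of positive measure, so the inequality is strict. ∎

## Appendix D. Proof of Lemma 4

We use a discretized war of attrition. The exponential quitting distribution that makes an opponent indifferent in that game (Maynard Smith, 1974) appears here as a geometric distribution. A small zero-sum perturbation controls when the players raise their bids.

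**The matrices.** Take a small $\eta\in(0,1/2)$, and put
$$q=1-\eta,\qquad M=\lceil\eta^{-2}\rceil,\qquad\theta_j=\frac{\eta q^j}{1-q^{j+1}}\in(0,1)\quad(j\ge1).$$
We then take $\epsilon>0$ sufficiently small in terms of $\eta$, $N$ and $\zeta$. Constants in $O(\cdot)$ may depend on $\eta$ and $N$.

Both players have actions $0,\dots,M$, with corresponding unit vectors $e_0,\dots,e_M$. Let $P(m,n)=\epsilon(n-m)$ for $m\le n$, let $P(1,0)=\epsilon^3$, and let
$$P(m,n)=P(m-1,n)+\epsilon\big(\mathbb I_{\{n=m-1\}}-\theta_{m-1}\big)\qquad(m>n,\ m\ge2).$$
Define
$$
\begin{aligned}
G^1(m,n)&=\mathbb I_{\{m\ge n\ge1\}}-\eta\min\{m,n\}+P(m,n),\\
G^2(m,n)&=\mathbb I_{\{m=n=0\}}+\eta\min\{m,n\}-P(m,n).
\end{aligned}
$$
Their sum $\chi$ has entries in $\{0,1\}$. Subscripts on $x$ and $y$ now denote coordinates, and $y_{\ge j}=\sum_{n\ge j}y_n$, with similar notation for other partial sums. Let
$$K=\{(x,y):x_0\ge1-\epsilon^2,\ y_0\ge1-\epsilon^2\}.$$

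Let $D^i_j$ be player $i$'s gain from playing $j$ instead of $j-1$. Then
$$
\begin{aligned}
D^1_j(y)&=y_j-(\eta+\epsilon)y_{\ge j}+\begin{cases}\epsilon^3y_0,&j=1,\\ \epsilon(y_{j-1}-\theta_{j-1}y_{<j}),&j\ge2,\end{cases}\\
D^2_j(x)&=\sum_{m\ge j}(\eta+O(\epsilon))\,x_m-(\epsilon+\mathbb I_{\{j=1\}})\,x_{<j}.
\end{aligned}\tag{15}
$$

From any point of $K$, we construct a path whose successive *phases* use the action pairs
$$(0,0),\ (1,0),\ (1,1),\ (2,1),\ \dots,\ (M,M-1),\ (M,M),\ (0,M),\ (0,0).$$
Within a phase, each belief moves along a line segment, so every payoff difference is monotone. We will check that the prescribed actions are the unique best responses, except that the switching player is indifferent at each switch.

**Escalation.** For $j=1,\dots,M$, end phase $(j-1,j-1)$ when $D^1_j$ reaches $0$, and end phase $(j,j-1)$ when $D^2_j$ reaches $0$. Skip the first phase if $D^1_1\ge0$ initially. The first phase stays in $K$. For fixed $\epsilon$, all these phases have uniformly bounded length, because $D^1_j(e_{j-1})>0$ and $D^2_j(e_j)>0$.

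Formula (15) gives the following signs.

- Until row $j$ is first played, $x_{\ge j}\le\epsilon^2$, so $D^2_j<0$. After reaching zero, $D^2_j$ is positive through phase $(M,M)$, since $D^2_j(e_m)>0$ for $m\ge j$.
- For $j\ge2$, until column $j-1$ is first played, $y_{\ge j-1}\le\epsilon^2$, so $D^1_j<0$.
- For $j\ge1$, $D^1_j$ is positive during phases $(j,j-1)$ and $(j,j)$, except possibly at the first instant of the former. This holds because $D^1_j(e_{j-1})$ and $D^1_j(e_j)$ are positive.

To control $D^1_j$ after phase $(j,j)$, we pass to the limit $\epsilon\to0$. Parametrize time by $u=\eta e^{(t-t_1)/N}$, where $t_1$ is the start of phase $(1,1)$. At time $t_1$,
$$y=e_0+O(\epsilon^2),\qquad x=\frac{\eta e_0+e_1}{1+\eta}+O(\epsilon).$$
For $j\ge2$, phase $(j,j-1)$ has length $O(\epsilon)$. For $1\le j<M$, during phase $(j,j)$ we have $D^1_{j+1}=\epsilon(y_j-\theta_j)+O(\epsilon^2)$. So $y_j$ rises in that phase from $O(\epsilon^2)$ to $\theta_j+O(\epsilon)$.

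Thus the path from $t_1$ onward converges on bounded intervals, uniformly over starting points in $K$. Since $1-\theta_j=(1-q^j)/(1-q^{j+1})$, the limiting phase $(j,j)$ starts at $u=1-q^j$. During phase $(m,m)$, the limiting path therefore satisfies
$$uy_j=\eta q^j\ \ (j<m),\qquad uy_{\ge j}=u-1+q^j\ \ (j\le m),\qquad x_{\ge j}=1-\Big(\frac{1-q^j}{u}\Big)^N\ \ (2\le j\le m).\tag{16}$$

For $j<M$, it follows that the limiting value of $D^1_j$ is $\eta(1-u)/u$ from the end of phase $(j,j)$ onward. This is bounded away from zero for $u\le1-q^M/2$. For small $\epsilon$, the prescribed actions are therefore the best responses up to that time, which lies in phase $(M,M)$.

**Withdrawal.** End phase $(M,M)$ when rows $M$ and $0$ tie. In the limit, row $j<M$ earns $j\eta(1-u)/u$ during this phase, and row $M$ earns
$$\frac{q^{M+1}-(M\eta-1)(u-1)}{u}.$$
Since $M\eta>1$, this payoff crosses zero transversally at some $u^*>1$. On $[1-q^M/2,u^*]$, row $M$ strictly beats rows $1,\dots,M-1$. So for small $\epsilon$, row $M$ remains the unique best response until it ties with row $0$ alone.

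End phase $(0,M)$ when columns $M$ and $0$ tie. Row $0$ is the unique best response to $e_M$, so it is the unique best response after the first instant of this phase. In the limit, column $M$ starts strictly ahead of column $0$, whereas against $e_0$ these columns earn $0$ and $1$ respectively. The length of the phase thus has a positive finite limit. Throughout the limiting phase, $D^2_j=\eta x_{\ge j}>0$ for $j\ge2$, so column $M$ strictly beats columns $1,\dots,M-1$.

At the midpoint of this phase, both best responses have margins bounded away from zero. Since $\chi(0,M)=0$, this gives (c).

**Return.** Let $y^\circ$ be the belief at the end of phase $(0,M)$. Against $y^\circ$, row $0$ leads every other row by some $c_0>0$ independent of small $\epsilon$ and of the starting point.

In the last phase, $y=(1-\vartheta)e_0+\vartheta y^\circ$, with $\vartheta$ decreasing from $1$. Let $t_*$ be the time at which $\vartheta=\epsilon^2/2$. Column $0$ is the unique best response to $e_0$, so it is the unique best response after the first instant. Since $P(m,0)\le\epsilon^3$, the advantage of any row $m\ge1$ over row $0$ is at most $\epsilon^3-\vartheta c_0<0$.

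At $t_*$, both $x_0$ and $y_0$ are at least $1-\epsilon^2/2$, which gives (a). This phase has length greater than $1$, and $t_*$ is bounded over $K$.

**Uniqueness.** At every time on the constructed path, at least one player has a unique best response. Outside finitely many times, both do. Suppose that another solution agrees with the path up to time $t$. A player whose best response is unique at $t$ keeps it for a short time in both solutions, so the belief about her evolves identically. This determines her opponent's action at almost every time in that interval. The two solutions therefore agree beyond $t$, and by continuity they agree on $[0,t_*]$. Iterating gives uniqueness on $[0,\infty)$.

**The three values.** At time $0$, $(V^1,V^2)=(0,1)+O(\epsilon)$.

At the end of phase $(m,m)$ with $m=\lceil\eta^{-1/2}\rceil$, the limiting path satisfies
$$0\le V^2\le\eta m,\qquad 1-\frac{\eta}{1-q^{m+1}}-\eta m\le V^1\le1.$$
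These values tend to $(V^1,V^2)=(1,0)$ as $\eta\to0$.

At $u=1$, (16) gives $V^1=q^{M+1}$ and
$$V^2=\eta\sum_{j=1}^Mx_{\ge j}=\eta x_{\ge1}+\sum_{j=2}^M\frac{1-(1-q^j)^N}{q^j}\,(q^j-q^{j+1}).$$
The last sum is a Riemann sum for the integral defining $H_N$, with nodes $1-q^j$ and mesh at most $\eta$. Since $q^M\to0$, these values tend to $(0,H_N)$ as $\eta\to0$. Choosing $\eta$ first and then $\epsilon$ proves (b).

**The duality gap.** The entries of $G^1-\lambda\chi$ at $(0,0)$, $(1,0)$ and $(0,1)$ are $-\lambda$, $\epsilon^3$ and $\epsilon$. Hence $\mathrm{gap}_\lambda(e_0,e_0)\ge|\lambda|-\epsilon$. On $K$, the gap differs from $\mathrm{gap}_\lambda(e_0,e_0)$ by at most $4\epsilon^2(\|G^1\|+|\lambda|)$. This proves (8) for small $\epsilon$. ∎
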